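\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\Gg}{\mathcal{G}_{\textup{NN}}}
\newcommand{\Lip}{\textup{Lip}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{On Short Tours for Approximation and Estimation of\\ Distributions on Manifolds by Generative Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dahal, Havrilla, Chen, Zhao and Liao showed that ReLU generators with bounded weights approximate and estimate a distribution on a compact manifold, in Wasserstein-1 distance, at rates governed by the intrinsic dimension. We derive both of their theorems from one elementary fact: any finite set of points on the manifold lies on a short closed polygon. Running along the polygon gives the generator. Merging its vertices in pairs gives the statistical error. The proof is self-contained, and it needs no regularity of transport maps, no function approximation theory and no partition of the manifold. It yields a three-layer network and applies to every distribution on the manifold. We also show that the one case we exclude, a rate faster than $n^{-1/2}$ on curves, is false.
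\end{abstract}

\section{Introduction}

A generative model imitates a data distribution $Q$ on $\R^D$ by the law $g_\sharp\rho$ of $g(Z)$, where $Z$ has a simple distribution $\rho$ and $g$ is a neural network. Wasserstein generative models \citep{ACB} measure the error by
\begin{equation}\label{eq:w1}
W_1(\mu,\nu)=\sup_{f\in\Lip_1(\R^D)}\Big(\int f\,d\mu-\int f\,d\nu\Big),
\end{equation}
the supremum being over all $1$-Lipschitz functions. The generator ranges over a class $\Gg$ of maps whose coordinates have the form
\begin{equation}\label{eq:nn}
z\mapsto H_L\,\sigma\big(H_{L-1}\cdots\sigma(H_1z+b_1)\cdots+b_{L-1}\big)+b_L,\qquad \sigma(u)=\max(u,0).
\end{equation}
Given independent samples $X_1,\dots,X_n$ from $Q$, with empirical distribution $Q_n=\frac1n\sum_i\delta_{X_i}$, one selects
\begin{equation}\label{eq:erm}
\hat g_n\in\argmin_{g\in\Gg}W_1(g_\sharp\rho,Q_n).
\end{equation}

\citet{DHCZL} studied this estimator when $\rho$ is uniform on $(0,1)^{d+1}$ and $Q$ has a density, bounded above and below, on a compact $d$-dimensional manifold in $[-M,M]^D$. Their first theorem provides an exponent $\alpha\in(0,1)$, independent of $D$, such that accuracy $\epsilon$ is attained by a generator with depth $O(\log(1/\epsilon))$, width $O(D\epsilon^{-d/\alpha})$ and weights bounded by $M$. Their second theorem says that for $\delta>0$, the minimizer over this class with $\epsilon=n^{-1/(d+\delta)}$ satisfies
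\[
\E W_1((\hat g_n)_\sharp\rho,Q)\le Cn^{-\frac1{d+\delta}},
\]
with $C$ independent of $n$ and $D$. Their argument combines Caffarelli's regularity theorem, network approximation of H\"older functions, and the theorem of \citet{WB} on empirical measures. We ask how much of this is needed.

\begin{description}
\item[Q1:] \emph{Can a generator with the required size and weights be written down in one formula?}
\item[Q2:] \emph{Does the geometry behind that formula also give the statistical rate?}
\end{description}

The answer to both questions is yes. By repeatedly deleting one point of a closest pair, any $n$ points of the manifold can be arranged in a short tour. Our generator is the linear interpolation of such a tour at equally spaced times. For the statistical error, we put independent Gaussian weights on the points and merge neighbors along the tour. This halves the number of points, multiplies the weights by $\sqrt2$, and costs no more than the length of the tour. The resulting recursion gives the rate.

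\section{Preliminaries}

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm. Lists of points may contain repetitions. All distributions are Borel probability measures. Errors will be expressed through
\[
r_n=\sum_{k=1}^n\frac{k^{-1/d}}{\sqrt{nk}}.
\]
If $k\le n$ and $s\ge2$, then $(nk)^{-1/2}=k^{-1}(k/n)^{1/2}\le k^{-1}(k/n)^{1/s}$. Therefore
\begin{equation}\label{eq:rn}
r_n\le c_s\,n^{-1/s}\quad\text{whenever } s>d \text{ and } s\ge2,\qquad\text{where } c_s=\sum_{k\ge1}k^{-1-\frac1d+\frac1s}<\infty.
\end{equation}

\subsection{Riemannian Geometry}

Let $\Mm\subset\R^D$ be a compact, isometrically embedded Riemannian manifold of dimension $d\ge1$. We use just one of its properties: there is a constant $A$ such that
\begin{equation}\label{eq:pair}
\text{among any $k\ge2$ points of $\Mm$, some two are at Euclidean distance at most } Ak^{-1/d}.
\end{equation}
To see this, let $R$ bound the Euclidean diameter of $\Mm$. By compactness there is $v>0$, depending only on the Riemannian metric and $R$, such that every geodesic ball of radius $t\le R$ holds at least a fraction $vt^d$ of the volume. If the closest two of the $k$ points are at distance $t>0$, then the open geodesic balls of radius $t/2$ around the points are disjoint. Hence $kv(t/2)^d\le1$, which is \eqref{eq:pair} with $A=2v^{-1/d}$. The case $k=2$ shows that $\Mm$ has Euclidean diameter at most $A$.

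For connected $\Mm$ we take $R$ to be the geodesic diameter. Then $A$ is intrinsic and does not depend on $D$.\footnote{Disconnected manifolds are allowed. For them $A$ also depends on the Euclidean diameter. Some such dependence is necessary in Theorem~\ref{thm:stat}: for $n=1$ the fitted distribution is $\delta_{X_1}$, whose error grows as two components of positive mass are moved apart.}

\subsection{Optimal Transport}

We need the triangle inequality for $W_1$ and, for random vectors $U\sim\mu$ and $V\sim\nu$ on a common probability space, the bound
\begin{equation}\label{eq:couple}
W_1(\mu,\nu)\le\E\|U-V\|.
\end{equation}
Both follow at once from \eqref{eq:w1}, the second because $f(U)-f(V)\le\|U-V\|$.

\section{Main Results}

Throughout, $\rho$ is the uniform distribution on $(0,1)^{d+1}$.

\begin{assumption}\label{as:M}
The set $\Mm$ is a compact Riemannian manifold of dimension $d\ge1$, isometrically embedded in $\R^D$ and contained in $[-M,M]^D$ for some $M>0$.
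\end{assumption}

\begin{assumption}\label{as:Q}
The distribution $Q$ satisfies $Q(\Mm)=1$.
\end{assumption}

We use the generator class of \citet{DHCZL}. Thus $\Gg(L,p,\kappa)$ consists of the maps $\R^{d+1}\to\R^D$ whose coordinates have the form \eqref{eq:nn} with at most $L$ layers, where every $H_i$ has at most $p$ rows and columns, and all entries of $H_i$ and $b_i$ lie in $[-\kappa,\kappa]$.

\begin{theorem}[Approximation]\label{thm:approx}
Let Assumptions \ref{as:M} and \ref{as:Q} hold. Let $0<\alpha<1$, with $\alpha\le\frac12$ if $d=1$. There is a constant $C_1=C_1(d,\alpha,A,M)$ such that, for every $0<\epsilon\le1$, some $g\in\Gg(L,p,\kappa)$ with
\[
L=3,\qquad p\le C_1\epsilon^{-\frac d\alpha},\qquad\kappa=M
\]
satisfies $W_1(g_\sharp\rho,Q)<\epsilon$.
\end{theorem}

This contains Theorem 1 of \citet{DHCZL}, which asks for a single exponent: $\alpha=\frac12$ works for every $\Mm$ and $Q$. The restriction on $\alpha$ for $d=1$ can also be dropped, in both of our theorems (Appendix~\ref{app}).

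\begin{theorem}[Statistical Estimation]\label{thm:stat}
Let Assumptions \ref{as:M} and \ref{as:Q} hold, and take $\alpha$ and $C_1$ from Theorem~\ref{thm:approx}. Let $\delta>0$ with $d+\delta\ge2$. Let $\hat g_n$ be a minimizer in \eqref{eq:erm} over any class $\Gg(L,p,\kappa)$ with
\[
L\ge3,\qquad p\ge C_1n^{\frac d{\alpha(d+\delta)}},\qquad\kappa=M.
\]
Then
\[
\E W_1((\hat g_n)_\sharp\rho,Q)\le Cn^{-\frac1{d+\delta}},\qquad C=1+36Ac_{d+\delta}.
\]
\end{theorem}

The condition $d+\delta\ge2$ excludes only $d=1$ with $\delta<1$. Theorem 2 of \citet{DHCZL} is stated without it, but is false in that case (Proposition~\ref{prop:false}). Theorem~\ref{thm:stat} therefore covers every $d$ and $\delta$ for which their statement holds.

Their extension to noisy data also follows. If \eqref{eq:erm} is solved with the samples $X_i+\xi_i$, where $\E\|\xi_i\|^2=V_\xi$, then
\begin{equation}\label{eq:noise}
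\E W_1((\hat g_n)_\sharp\rho,Q)\le Cn^{-\frac1{d+\delta}}+2\sqrt{V_\xi}.
\end{equation}

\textbf{Comparison to Related Works.} \citet{DHCZL} build an exact transport map from H\"older pieces on geodesic balls, and then approximate the pieces, the indicators that select them, and their products by networks. \citet{WNWL} extend that method to all latent dimensions. They still rely on Caffarelli's theory, and their width bound is superpolynomial when the latent dimension is at most $d$. Our generator reads one latent coordinate, so the latent dimension plays no role.

The closest earlier work, and the shortest earlier route we know, is that of \citet{YLW} and \citet{HJLLWY}. The idea of passing through a discrete measure and a piecewise linear curve is theirs. Their curve rests at each atom and crosses to the next on a very short interval. As Yang et al.\ point out, the weights are not bounded. To reach the theorems above along that route, one discretizes $Q$, tunes the crossing intervals, and implements the steep slopes with bounded weights. One must then bound $\E W_1(Q_n,Q)$ by a separate argument, using nested partitions or the metric entropy of Lipschitz functions and chaining \citep{Dudley,BLG,WB}. Ordering the points along a tour removes the rests and crossing intervals, and the same ordering replaces the partitions and the entropy estimate. Short Fourier proofs of the empirical rate are available on the cube and the flat torus \citep{BL,Divol}, whereas ours needs only \eqref{eq:pair}. Generators with bounded weights were also obtained, through space-filling constructions, by \citet{PEB} and \citet{RBPB}.

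Short paths have appeared in related settings. \citet{STCKB} connect optimal Lipschitz generators of one variable to shortest paths through the sample. \citet{HPWL} use polygons derived from the Hilbert curve in recurrent generators on the cube. \citet{BSV} use tours to transfer Wasserstein bounds for private measures from the interval to metric spaces.

Our tools are classical. Lemma~\ref{lem:tour} is the standard worst-case bound for the traveling salesman problem, with its usual closest-pair argument \citep[see][]{Few,Steele}. Gaussian symmetrization comes from empirical process theory \citep{GZ}, and halving a point set along a matching is familiar from discrepancy theory \citep{Matousek}. The rate in Lemma~\ref{lem:emp} is known and goes back to \citet{Dudley}. Our contribution is its proof by the recursion \eqref{eq:rec}, which we have not seen elsewhere, and the reduction of both theorems to one tour bound.

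\section{Proof of Main Results}

\subsection{Proof of Approximation Theory in Theorem \ref{thm:approx}}

Put $T_n=2A\sum_{k=1}^nk^{-1/d}$. Since $n\ge\sqrt{nk}$ for $k\le n$, we have $T_n/n\le2Ar_n$. We begin with the tour.

\begin{lemma}\label{lem:tour}
Any $n\ge1$ points of $\Mm$ can be ordered as $x_1,\dots,x_n$ so that, with $x_0=x_n$,
\[
\sum_{i=1}^n\|x_i-x_{i-1}\|\le T_n-2A.
\]
\end{lemma}

\begin{proof}
For $n=1$ both sides vanish. For $n\ge2$, use \eqref{eq:pair} to find two of the points, $x$ and $y$, with $\|x-y\|\le An^{-1/d}$. Delete $x$, order the rest by induction, and insert $x$ directly after $y$. By the triangle inequality, the length grows by at most $2\|x-y\|\le T_n-T_{n-1}$.
\end{proof}

The first use of the tour is as a generator.

\begin{lemma}\label{lem:net}
For any $m\ge1$ points $x_1,\dots,x_m$ of $\Mm$ there is $g\in\Gg(3,p_m,M)$ with
\[
W_1\Big(g_\sharp\rho,\ \frac1m\sum_{i=1}^m\delta_{x_i}\Big)\le\frac{T_m}m\le2Ar_m,
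\]
where $p_m=\max\{d+1,\ 2\lceil(m+1)/M^2\rceil,\ 4(m+1)\}=O(m)$.
\end{lemma}

\begin{proof}
Order the points by Lemma~\ref{lem:tour}, put $x_0=x_m$, and define, for $z\in(0,1)^{d+1}$,
\begin{equation}\label{eq:g}
g(z)=\sum_{i=0}^mx_i\,\Lambda(mz_1-i),\qquad\Lambda(u)=\sigma(u+1)-\sigma(u)-\sigma(u)+\sigma(u-1).
\end{equation}
Here $\Lambda(u)=\max(1-|u|,0)$, so $g$ interpolates linearly between the values $x_i$ at $z_1=i/m$. For $Z\sim\rho$, the index $I=\lceil mZ_1\rceil$ is uniform on $\{1,\dots,m\}$, and $g(Z)$ lies on the segment from $x_{I-1}$ to $x_I$. Hence $\E\|g(Z)-x_I\|\le T_m/m$, and \eqref{eq:couple} gives the error bound.

To keep the weights bounded we repeat neurons. Let $\ell=\lceil(m+1)/M^2\rceil$. The first layer holds $\ell$ copies of $\sigma(Mz_1)=Mz_1$ and $\ell$ copies of the constant $\sigma(M)=M$. For $|k|\le m+1$, a neuron with weight $m/(\ell M)$ on each of the former and $-k/(\ell M)$ on each of the latter computes $\sigma(mz_1-k)$, and these weights lie in $[-M,M]$. The second layer holds the $4(m+1)$ such neurons that appear in \eqref{eq:g}. The output weights are coordinates of $\pm x_i$, so they also lie in $[-M,M]$.
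\end{proof}

The second use of the tour is to control the empirical distribution.

\begin{lemma}\label{lem:emp}
For every distribution $Q$ on $\Mm$ and every $n\ge1$, we have $\E W_1(Q_n,Q)\le18Ar_n$.
\end{lemma}

\begin{proof}
Fix $o\in\Mm$. Below, $f$ ranges over the $1$-Lipschitz functions with $f(o)=0$. This does not change \eqref{eq:w1}, and it ensures $|f|\le A$ on $\Mm$. Let $\gamma_1,\gamma_2,\dots$ be independent standard Gaussians. Set $G(0)=0$ and
\[
G(n)=\sup_{x_1,\dots,x_n\in\Mm}\ \E\sup_f\sum_{i=1}^n\gamma_if(x_i).
\]

\textbf{Step 1: Merging neighbors.} The expectation does not depend on the order of the points, so order them by Lemma~\ref{lem:tour}. For $1\le i\le\lfloor n/2\rfloor$ and every $f$,
\[
\gamma_{2i-1}f(x_{2i-1})+\gamma_{2i}f(x_{2i})\le(\gamma_{2i-1}+\gamma_{2i})f(x_{2i})+|\gamma_{2i-1}|\,\|x_{2i}-x_{2i-1}\|.
\]
If $n$ is odd, the unpaired term is at most $A|\gamma_n|$. The sums $\gamma_{2i-1}+\gamma_{2i}$ are independent copies of $\sqrt2\,\gamma_1$, and $\E|\gamma_1|\le1$. The length of the tour plus $A$ is at most $T_n$, so
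\begin{equation}\label{eq:rec}
G(n)\le\sqrt2\,G(\lfloor n/2\rfloor)+T_n.
\end{equation}
Iterating and summing a geometric series, we get
\[
G(n)\le2A\sum_{k=1}^nk^{-1/d}\sum_{j\ge0:\ 2^j\le n/k}2^{j/2}\le2(2+\sqrt2)A\sum_{k=1}^nk^{-1/d}\sqrt{n/k}\le7A\,nr_n.
\]

\textbf{Step 2: Symmetrization.} Let $X_1',\dots,X_n'$ be a second sample from $Q$, with the two samples and the Gaussians all independent. Write $Y_i(f)=f(X_i)-f(X_i')$ and $\eta_i=\operatorname{sign}\gamma_i$. Then
\[
n\,\E W_1(Q_n,Q)\le\E\sup_f\sum_iY_i(f)=\E\sup_f\sum_i\eta_iY_i(f)\le\sqrt{\tfrac\pi2}\;\E\sup_f\sum_i\gamma_iY_i(f)\le\sqrt{2\pi}\,G(n).
\]
The first step is Jensen's inequality. The second holds because exchanging $X_i$ and $X_i'$ preserves the joint law. The third is Jensen's inequality again, as $\E[\gamma_i\mid\eta_i]=\sqrt{2/\pi}\,\eta_i$. The last separates the two samples, each of which contributes at most $G(n)$. Finally, $7\sqrt{2\pi}<18$.
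\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Let $s=d/\alpha$, so that $s>d$ and $s\ge2$. By Lemma~\ref{lem:emp}, some list of $m$ points of $\Mm$ has its empirical distribution within $18Ar_m$ of $Q$. Applying Lemma~\ref{lem:net} to this list, and then \eqref{eq:rn}, we obtain $g\in\Gg(3,p_m,M)$ with
\begin{equation}\label{eq:approx}
W_1(g_\sharp\rho,Q)\le20Ar_m\le20Ac_s\,m^{-1/s}.
\end{equation}
For $m=\lfloor(20Ac_s/\epsilon)^s\rfloor+1$, the right side is less than $\epsilon$ and $p_m\le C_1\epsilon^{-s}$.
\end{proof}

\subsection{Proof of Statistical Estimation Theory in Theorem \ref{thm:stat}}

\begin{proof}[Proof of Theorem \ref{thm:stat}]
The class contains the generator $g$ given by Theorem~\ref{thm:approx} for $\epsilon=n^{-1/(d+\delta)}$. As usual, the triangle inequality and the minimality of $\hat g_n$ give
\begin{equation}\label{eq:oracle}
W_1((\hat g_n)_\sharp\rho,Q)\le W_1(g_\sharp\rho,Q_n)+W_1(Q_n,Q)\le W_1(g_\sharp\rho,Q)+2W_1(Q_n,Q).
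\end{equation}
By Lemma~\ref{lem:emp}, the expectation is at most $\epsilon+36Ar_n$. Now apply \eqref{eq:rn} with $s=d+\delta$.
\end{proof}

\subsection{Noisy Samples}

With noisy data, \eqref{eq:oracle} holds with $\hat Q_n=\frac1n\sum_i\delta_{X_i+\xi_i}$ in place of $Q_n$. By \eqref{eq:couple}, $W_1(\hat Q_n,Q)\le W_1(Q_n,Q)+\frac1n\sum_i\|\xi_i\|$. Since $\E\|\xi_i\|\le\sqrt{V_\xi}$, this proves \eqref{eq:noise}.

\section{Conclusion}

Both theorems of \citet{DHCZL} follow from a short tour through the sample. The manifold enters only through \eqref{eq:pair}, so the proof applies to any compact set with that property. We do not construct an exact transport from $\rho$ to $Q$, since neither theorem requires one.

The argument also removes the loss $\delta$ when $d\ge3$, because then $r_n\le6n^{-1/d}$. Taking $m=n$ in \eqref{eq:approx} and using \eqref{eq:oracle}, we see that the minimizer over $\Gg(3,p_n,M)$, a class of width $O(n)$, has expected error at most $56Ar_n\le336A\,n^{-1/d}$.

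\appendix

\section{The Case of Curves}\label{app}

Nothing in this appendix is used in the proofs above. We examine the two restrictions made for $d=1$. The restriction on $\alpha$ is removed by the next lemma, used with $\beta=\alpha$ in place of \eqref{eq:approx}.

\begin{lemma}\label{lem:curve}
Let $d=1$ and $0<\beta<1$. For every distribution $\mu$ on $\Mm$ and every $m\ge1$, there is $g\in\Gg(3,p_m,M)$ with $W_1(g_\sharp\rho,\mu)\le C'm^{-\beta}$, where $C'$ depends only on $A$ and $\beta$.
\end{lemma}

\begin{proof}
We have $T_N\le2A\sum_{k\le N}k^{-\beta}\le BN^{1-\beta}$ with $B=2A/(1-\beta)$. Given a list of even length $N$, order it by Lemma~\ref{lem:tour} and keep every second point. By \eqref{eq:couple}, its empirical distribution moves by at most $T_N/N\le BN^{-\beta}$.

By Lemma~\ref{lem:emp}, for large $J$ some list of $2^Jm$ points has its empirical distribution within $m^{-\beta}$ of $\mu$. Halving this list $J$ times leaves $m$ points, at a total cost of at most $Bm^{-\beta}\sum_{j\ge1}2^{-j\beta}$. Lemma~\ref{lem:net} then supplies $g$, with a further error of at most $T_m/m\le Bm^{-\beta}$.
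\end{proof}

The restriction on $\delta$ cannot be removed. The following statement applies in particular to the classes of \citet{DHCZL}, with logarithmic depth and width of order $Dn^{1/(\alpha(1+\delta))}$, whatever the value of $\alpha\in(0,1)$.

\begin{proposition}\label{prop:false}
Let $d=1$ and $0<\delta<1$. Let $Q$ be a distribution on $\Mm$ that is not a point mass, for example the uniform distribution on a circle. Let $\hat g_n$ be a minimizer in \eqref{eq:erm} over $\Gg(L,p,M)$, where $L\ge3$ and $p\ge cn^{1/(1+\delta)}$ for some fixed $c>0$ and all large $n$. Then
\[
\liminf_{n\to\infty}\sqrt n\;\E W_1((\hat g_n)_\sharp\rho,Q)>0.
\]
In particular, the expected error is not $O(n^{-1/(1+\delta)})$.
\end{proposition}

\begin{proof}
Choose $\beta$ with $(1+\delta)/2<\beta<1$. For large $n$ the class contains $\Gg(3,p_m,M)$ with $m$ of order $n^{1/(1+\delta)}$. Lemma~\ref{lem:curve} with $\mu=Q_n$ gives, uniformly over the sample,
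\[
W_1((\hat g_n)_\sharp\rho,Q_n)=O\big(n^{-\beta/(1+\delta)}\big)=o(n^{-1/2}).
\]
Some coordinate function $f$ has positive variance under $Q$, and $W_1(Q_n,Q)\ge|\frac1n\sum_if(X_i)-\E f(X_1)|$. The central limit theorem therefore gives $\liminf_n\sqrt n\,\E W_1(Q_n,Q)>0$. The claim follows from $W_1((\hat g_n)_\sharp\rho,Q)\ge W_1(Q_n,Q)-W_1((\hat g_n)_\sharp\rho,Q_n)$.
\end{proof}

\end{document}
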